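\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\AV}{AV}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\IF}{IF}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{\bf A Pseudo-Marginal Algorithm for Product Likelihoods with No Number of Particles to Tune}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pseudo-Marginal (PM) algorithm requires a number of particles $N$, chosen by pilot runs or by adaptation. We show that this choice can be removed when the likelihood is a product of $T$ positive factors with independent non-negative unbiased estimators. We introduce an exact reversible algorithm that keeps one particle per factor and has no tuning parameter beyond the proposal. Its asymptotic variance is at most that of the exact-likelihood Metropolis-Hastings algorithm slowed down by an explicit sum of single-factor terms. An iteration costs on average at most $(1+M)T$ weight evaluations, where $M$ has prior predictive mean at most one if the proposal does not depend on the data. Under a two-sided moment condition on the single-particle weights and a bound on the single-factor likelihood ratios of proposed moves, the computing time is at most $C(1+M)$ times that of the PM algorithm with the best $N$, for every square-integrable test function. The constant $C$ depends only on these two conditions. Under regularity conditions and with steps of size $T^{-1/2}$, common random numbers lower the cost of matching one exact-likelihood iteration from $O(T^2)$ to $O(T^{3/2})$ for indicator weights and $O(T)$ for smooth weights.
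\end{abstract}

\noindent{\it Keywords:} Asymptotic variance, Dirichlet form, Intractable likelihood, Oracle inequality.

\section{Introduction}

Consider a Bayesian model with prior density $p$ and posterior density
\begin{equation}\label{model}
\pi(\theta)=\frac1Z\,p(\theta)\prod_{t=1}^Tp_t(\theta),
\end{equation}
under which we wish to compute expectations $\pi(f)$. In random-effects models, in panel data and in discretely observed Markov processes, the factors $p_t(\theta)$ often cannot be evaluated, but each has a non-negative unbiased estimator. The PM algorithm \cite{beaumont,ar} averages $N$ such estimators for each factor and uses the product of the averages in a Metropolis-Hastings (MH) step.

If $N$ is too large, computation is wasted. If it is too small, the variance of the product grows exponentially. The standard advice is to keep the standard deviation of the log-likelihood estimator between about $1$ and $2$ \cite{pitt,doucet,strr,schmon}. It is derived for Gaussian noise that does not depend on $\theta$, or in a limit where this holds, and it can fail otherwise \cite{sherlock}. Abaoubida, B\'edard and Maire \cite{abm} automate it. Their Adaptive Pseudo-Marginal (APM) algorithm adjusts $N$ during the run, using the noise at one reference point. They prove convergence to the posterior, and they study efficiency by simulation on two models of the form \eqref{model}.

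The aim behind this work is a sampler that needs no choice of $N$ and is provably about as efficient as the best tuned one. For $T=1$ such a sampler is known: taking $N=1$ loses at most a factor of two \cite{bornn,stl}. For a product, $N=1$ can lose a factor exponential in $T$. We show that one particle per factor is nevertheless enough, once the accept-reject step is changed.

Sections~\ref{sec-pm} and~\ref{sec-ct} set out the PM algorithm and its computing time. In Section~\ref{sec-mpm} we introduce the Mixture Pseudo-Marginal (MPM) algorithm. Given a proposal $\theta'$, it replaces each factor by a mixture of its estimators at $\theta$ and $\theta'$, with a common mixing weight $\lambda$. It then updates $\lambda$ and the particles in turn until $\lambda$ equals $0$ or $1$. The result is a homogeneous reversible Markov chain, so no condition on adaptation is needed.

Section~\ref{sec-main} contains the main results. Theorem~\ref{thm1} bounds the asymptotic variance of the MPM chain by that of an explicitly slowed exact-likelihood chain. It holds for every $T$, every model \eqref{model} with positive factors and every proposal, and the noise may depend on $\theta$ in any way. Theorem~\ref{thm2} is an oracle inequality. Under a two-sided moment condition on the weights and a bound on single-factor likelihood ratios, the MPM computing time is at most $C(1+M)$ times the infimum over $N$ of the PM computing time. Here $C$ does not depend on $T$, the dimension, the mixing time or the test function. The quantity $M$ has prior predictive mean at most one for data-independent proposals, and it also has a deterministic bound.

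In Section~\ref{sec-ex} we show that the MPM algorithm can beat every $N$ by an unbounded factor. This can happen when the noise varies with $\theta$. It can also happen when the estimators at $\theta$ and $\theta'$ are coupled through the transformation that \cite{abm} uses to estimate the noise. On two-point parameter spaces with bounded weights, we give a lower bound for all algorithms.

Several earlier ideas enter the construction. Moving latent variables along a path from $\theta$ to $\theta'$ within one MH step goes back to \cite{neal,ka}. In \cite{yad} this is shown to remain efficient in smooth models with an effort per observation that does not grow with $T$, so linear cost in the smooth case is not new in itself. The number of intermediate steps is a tuning parameter of those methods. Treating the position on the path as random is simulated tempering \cite{mp,gt}, and Gibbs sampling of a continuous position appears in \cite{ding}. Observation-wise mixtures of two models were proposed for testing in \cite{kamary}. Correlated and block PM algorithms \cite{ddp,tran} also exploit dependence between successive estimators, and still require a choice of $N$. Random numbers of simulations are used in \cite{ll} for a single indicator weight, and in \cite{sgl} with a user-specified target for the number of successes. The closest work in aim is \cite{sg}, which obtains exact moves for product likelihoods at polynomial cost from estimators with computable upper bounds. Our weights may be unbounded. To our knowledge, the MPM algorithm and the two theorems are new.

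\section{The Pseudo-Marginal Algorithm for Product Likelihoods}\label{sec-pm}

All spaces are standard Borel, and densities on $\Theta$ are taken with respect to a $\sigma$-finite measure $\dd\theta$. We assume throughout that $0<Z<\infty$ and that $0<p_t(\theta)<\infty$ whenever $p(\theta)>0$. For each $t$ we can draw a particle $U_t\sim m_{t,\theta}$ and evaluate a weight $w_t(\theta,U_t)\ge0$ with mean $p_t(\theta)$. Particles for different factors are independent. Put
\[
W_t(\theta)=\frac{w_t(\theta,U_t)}{p_t(\theta)},\qquad v_t(\theta)=\Var W_t(\theta),\qquad V(\theta)=\sum_{t=1}^Tv_t(\theta).
\]

Let $q(\theta'|\theta)$ be the proposal density. When a pair $(\theta,\theta')$ is fixed we omit it from the notation, and a prime denotes evaluation at $\theta'$. Let
\[
a=p(\theta)q(\theta'|\theta),\qquad a'=p(\theta')q(\theta|\theta'),\qquad \cA=\{(\theta,\theta'):aa'>0\}.
\]
Every algorithm below rejects proposals outside $\cA$. On $\cA$ define
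\[
\ell_0=\log(a'/a),\qquad \ell_t=\log(p_t'/p_t),\qquad r=\exp\Big(\sum_{t=0}^T\ell_t\Big).
\]
The exact-likelihood MH kernel $P$ accepts with probability $1\wedge r$.

Let $\widehat W_{N,\theta}$ be the product over $t$ of averages of $N$ independent copies of $W_t(\theta)$, and let $\mathcal Q_{N,\theta}$ be its law. From $(\theta,w)$, the PM kernel $P_N$ draws $\theta'\sim q(\cdot|\theta)$ and $w'\sim\mathcal Q_{N,\theta'}$, and accepts with probability $1\wedge(rw'/w)$. It is reversible with respect to $\pi(\dd\theta)\,w\,\mathcal Q_{N,\theta}(\dd w)$. For $N=1$, this target can be written in terms of the particles $u=(u_1,\dots,u_T)$ as
\begin{equation}\label{pibar}
\bar\pi(\dd\theta,\dd u)=\frac1Z\,p(\theta)\,\dd\theta\prod_{t=1}^Tw_t(\theta,u_t)\,m_{t,\theta}(\dd u_t).
\end{equation}
Its $\theta$-marginal is $\pi$.

\section{Computing Time of Pseudo-Marginal Algorithms}\label{sec-ct}

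Let $f\in L^2(\pi)$ and $\tilde f=f-\pi(f)$. Consider a stationary reversible chain with kernel $Q$ whose $\theta$-component has law $\pi$, and let $\hat\pi_n(f)$ be the average of $f$ over $n$ iterations. We measure its variance by
\[
\AV(f,Q)=\pi(\tilde f^2)+\lim_{n\to\infty}n\Var\hat\pi_n(f)=\pi(\tilde f^2)\{1+\IF(f,Q)\},
\]
where $\IF$ is the inefficiency factor. This is at most twice the asymptotic variance when $\IF\ge1$. It also satisfies $\Var\hat\pi_n(f)\le\AV(f,Q)/n$ for every $n$.

As in the tuning literature, the unit of cost is one weight evaluation, including the simulation of the particle, and a PM iteration is charged $NT$ units. The computing time $\CT(f,Q)$ is $\AV(f,Q)$ multiplied by the mean cost of a stationary iteration. In particular, $\CT(f,P_N)=NT\AV(f,P_N)$.

The following variant of \cite[Theorem 2]{sherlock} shows why $N$ has to be tuned.

\begin{proposition}[Lower Bound for Every $N$]\label{prop-pm}
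Suppose that the $v_t$ are finite. For every proposal, every $f\in L^2(\pi)$ and every $N\ge1$,
\[
\CT(f,P_N)\ \ge\ NT\,\pi\Big(|\tilde f|\prod_{t=1}^T(1+v_t/N)^{1/2}\Big)^2\ \ge\ T\,\pi\big(|\tilde f|\sqrt V\big)^2 .
\]
\end{proposition}

When the $v_t$ are of order one, the first bound is exponential in $T/N$. The second shows that no choice of $N$ then costs less than order $T^2$.

\section{The Mixture Pseudo-Marginal Algorithm}\label{sec-mpm}

The algorithm works with pairs of particles $z_t=(u_t,u_t')$, one for $\theta$ and one for $\theta'$. Let $\Gamma_t=\Gamma_t^{\theta,\theta'}$ be a coupling of $m_{t,\theta}$ and $m_{t,\theta'}$. We require it to be symmetric, meaning that exchanging $\theta$ and $\theta'$ exchanges the two coordinates, and we must be able to draw $u_t'$ given $u_t$.

The \emph{independent coupling} $m_{t,\theta}\otimes m_{t,\theta'}$ is always available. A second choice is \emph{common random numbers}: $u_t'=h_t(u_t,\theta,\theta')$, where $h_t(\cdot,\theta,\theta')$ carries $m_{t,\theta}$ to $m_{t,\theta'}$ and has inverse $h_t(\cdot,\theta',\theta)$. The affine transformations in both examples of \cite{abm} are of this kind.

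For $\lambda\in[0,1]$ and $z=(z_1,\dots,z_T)$, define
\[
\omega_t(\lambda,z_t)=(1-\lambda)w_t(\theta,u_t)+\lambda w_t(\theta',u_t'),\qquad
F(\lambda,z)=\{(1-\lambda)a+\lambda a'\}\prod_{t=1}^T\omega_t(\lambda,z_t).
\]
We write $\varpi=3.14\ldots$ to avoid a clash with the posterior. Let $\rho(\lambda)=1/\{\varpi\sqrt{\lambda(1-\lambda)}\}$ be the arcsine density. Let $\Lambda$ be the measure $\rho(\lambda)\dd\lambda$ plus unit point masses at $0$ and $1$.

\begin{algo}[One MPM iteration from $(\theta,u)$]\label{alg}\leavevmode
\begin{enumerate}
\item Draw $\theta'\sim q(\cdot|\theta)$. If $(\theta,\theta')\notin\cA$, return $(\theta,u)$. Otherwise draw $u_t'\sim\Gamma_t(\cdot|u_t)$ independently for each $t$.
\item Draw $\lambda$ from the law proportional to $F(\lambda,z)\Lambda(\dd\lambda)$.
\item If $\lambda=0$, return $(\theta,u)$. If $\lambda=1$, return $(\theta',u')$. In both cases the current particles are used.
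\item Independently for each $t$, draw $\tilde z_t\sim\Gamma_t$ and replace $z_t$ by $\tilde z_t$ with probability $1\wedge\{\omega_t(\lambda,\tilde z_t)/\omega_t(\lambda,z_t)\}$. Go to step 2.
\end{enumerate}
\end{algo}

We denote the resulting kernel by $K$. When the estimators are noisy, the law in step 2 is concentrated and $\lambda$ moves in small steps. When they are accurate, $\lambda$ crosses $[0,1]$ at once. The noise at the current pair $(\theta,\theta')$ therefore sets the effort spent per accepted move, without ever being estimated.

The mixtures are taken factor by factor for the following reason. With $\Gamma=\bigotimes_t\Gamma_t$, the total mass at position $\lambda$ is
\begin{equation}\label{D}
D(\lambda)=\int F(\lambda,z)\,\Gamma(\dd z)=\{(1-\lambda)a+\lambda a'\}\prod_{t=1}^T\{(1-\lambda)p_t+\lambda p_t'\}.
\end{equation}
This does not involve the noise. By the inequality of arithmetic and geometric means,
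\begin{equation}\label{nobarrier}
D(\lambda)\ \ge\ D(0)^{1-\lambda}D(1)^\lambda\ \ge\ D_\wedge:=D(0)\wedge D(1),
\end{equation}
so there is no barrier between the endpoints. Moreover, the product in \eqref{D} is itself a likelihood for the data. We will see that this limits the time spent between the endpoints.

\begin{remark}\label{rem-lambda}
Step 2 needs no new weight evaluation. It can be carried out exactly with $O(T\log(T+1))$ expected arithmetic operations; see Appendix~\ref{app-lambda}.
\end{remark}

\section{Exactness and Efficiency of the Mixture Pseudo-Marginal Algorithm}\label{sec-main}

We first show that the algorithm is exact, then bound its cost, and finally bound its variance. The proofs are in Appendix~\ref{appB}.

\begin{proposition}[Exactness]\label{prop-exact}
Algorithm~\ref{alg} terminates almost surely from $\bar\pi$-almost every state, and $K$ is $\bar\pi$-reversible. Suppose in addition that $P$ is $\pi$-irreducible and accepts with positive probability from $\pi$-almost every $\theta$. Then $K$ is ergodic. For every initial law that is absolutely continuous with respect to $\bar\pi$, the law of $\theta_n$ then converges to $\pi$ in total variation, and $\hat\pi_n(f)\to\pi(f)$ almost surely for $f\in L^1(\pi)$.
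\end{proposition}

The cost is governed by the total mass of the intermediate states,
\[
M=\frac1Z\iint_{\cA}\int_0^1D(\lambda)\rho(\lambda)\,\dd\lambda\,\dd\theta\,\dd\theta' .
\]
This depends on the model, the data and the proposal, but not on the estimators.

\begin{proposition}[Cost]\label{prop-cost}
The mean cost of a stationary MPM iteration is at most $(1+M)T$. Moreover:
\begin{enumerate}
\item[(i)] Suppose that $p_t(\theta)$ is the conditional density of $y_t$ given $y_1,\dots,y_{t-1}$ and $\theta$. If $q$ does not depend on the data, then $\E[M]\le1$ under the prior predictive law. If $q\le c\,q_0$, where the constant $c$ and the proposal $q_0$ do not depend on the data, then $\E[M]\le c$.
\item[(ii)] For any data,
\[
M\le\iint_{\cA}\pi(\theta)q(\theta'|\theta)\exp\Big(\frac18\sum_{t=0}^T\ell_t^2\Big)\dd\theta\,\dd\theta' .
\]
\end{enumerate}
\end{proposition}

For the variance, we regard the excursion between $\theta$ and $\theta'$ as an electrical network and bound its resistance. Let $(W_t,W_t')$ be the normalized weights under $\Gamma_t$, and let $(\widetilde W_t,\widetilde W_t')$ be an independent copy. With the convention $0/0=0$, put
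\[
X_t=W_t'\widetilde W_t-W_t\widetilde W_t',\qquad
H_t(s)=\E\Big[\frac{X_t^2}{(1-s)W_t+sW_t'}\Big],\qquad
s_t(\lambda)=\frac{\lambda p_t'}{(1-\lambda)p_t+\lambda p_t'} .
\]
We write $\dot s_t=\dd s_t/\dd\lambda$, and $\cE_Q(G)=\langle G,(I-Q)G\rangle$ for the Dirichlet form of a reversible kernel $Q$. For a function $G(\theta,u)$, let $\bar G(\theta)=\E_{\bar\pi}[G|\theta]$.

\begin{lemma}[Resistance of an Excursion]\label{lem-res}
For every bounded $G$,
\[
\cE_K(G)\ge\frac1{2Z}\iint_{\cA}\frac{\{\bar G(\theta')-\bar G(\theta)\}^2}{\cR(\theta,\theta')}\,\dd\theta\,\dd\theta',
\]
where
\[
\cR=\frac1{D(0)}+\frac1{D(1)}+\sum_{t=1}^T\int_0^1\frac{\dot s_t(\lambda)^2H_t(s_t(\lambda))}{\rho(\lambda)D(\lambda)}\,\dd\lambda .
\]
\end{lemma}

The factors contribute additively to $\cR$, whereas they contribute multiplicatively in Proposition~\ref{prop-pm}. The sum $\sum_t\dot s_t^2H_t$ plays the role of the friction coefficient in \cite{sivak}. Integrating in $\lambda$ leads to the following measure of the noise in factor $t$:
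\[
\delta_t(\theta,\theta')=\E\Bigg[\frac{X_t^2}{\big(\sqrt{W_t}+\sqrt{W_t'}\big)^2}\Bigg].
\]

\begin{lemma}\label{lem-delta}
If $v_t$ and $v_t'$ are finite then, for every coupling,
\[
\delta_t\le3(v_t+v_t')\qquad\text{and}\qquad
\delta_t\le(2+v_t+v_t')\,\E\big(\sqrt{W_t}-\sqrt{W_t'}\big)^2+\E(W_t-W_t')^2 .
\]
\end{lemma}

Define the symmetric function
\[
S(\theta,\theta')=2+5\sum_{t=1}^Te^{|\ell_t|/2}\,\delta_t(\theta,\theta')\in[2,\infty].
\]
Let $P^S$ be the exact-likelihood kernel that accepts with probability $(1\wedge r)/S$. It is $\pi$-reversible.

\begin{theorem}\label{thm1}
For every model of Section~\ref{sec-pm}, every proposal, every choice of symmetric couplings and every $f\in L^2(\pi)$,
\[
\AV(f,K)\le\AV(f,P^S)\qquad\text{and}\qquad \CT(f,K)\le(1+M)\,T\AV(f,P^S).
\]
If $S\le\bar S$ on $\cA$, then $\AV(f,P^S)\le\bar S\AV(f,P)$. If $K$ is ergodic and $\AV(f,P^S)<\infty$, the stationary MPM chain satisfies a central limit theorem for $f$.
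\end{theorem}

Thus a move between $\theta$ and $\theta'$ is slowed by a factor of order at most $1+V(\theta)+V(\theta')$ when the $\ell_t$ are bounded. This is the order of the number of particles that the standard advice would assign to that particular move.

We now compare the MPM and PM algorithms directly, with the same proposal. The first assumption says that no single factor changes too much in one move. It places no bound on $r$ that is uniform in $T$.

\begin{assumption}[Single-Factor Likelihood Ratios]\label{ass1}
There is $L<\infty$ such that $|\ell_t|\le L$ on $\cA$ for $t=1,\dots,T$.
\end{assumption}

The second assumption is needed only for the comparison with small values of $N$.

\begin{assumption}[Moments of a Single Weight]\label{ass2}
There is $\kappa<\infty$ such that, for all $t$ and $\theta$, the weight $W=W_t(\theta)$ has finite variance and
\[
\E\big[(W-1)^2(W+W^{-1/2})\big]\le\kappa\Var W .
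\]
\end{assumption}

This holds for normalized weights that are bounded above and away from zero, and for log-normal weights with bounded log-variance. It concerns one particle of one factor, so it allows $V$ to be of order $T$.

\begin{theorem}[Oracle Inequality]\label{thm2}
Let Assumption~\ref{ass1} hold and let $f\in L^2(\pi)$.
\begin{enumerate}
\item[(a)] For any symmetric couplings, any $\sigma>0$ and every $N$ with $\sup_\theta V(\theta)/N\le\sigma^2$,
\[
\CT(f,K)\le(2+30e^{L/2}\sigma^2)(1+M)\CT(f,P_N).
\]
\item[(b)] With independent couplings and under Assumption~\ref{ass2},
\[
\CT(f,K)\le C\,(1+M)\inf_{N\ge1}\CT(f,P_N),
\]
where $C=2+2e^{3L/2}(1+3\kappa)(2+4\kappa^2)(8+4\kappa)$.
\end{enumerate}
\end{theorem}

The ratio $V/N$ is the usual first-order approximation to the variance of the log-likelihood estimator. Part (a) therefore covers the standard tuning when it is enforced at every $\theta$, and it allows weights that vanish. In part (b) the best $N$ may depend on $f$, while the kernel $K$ does not.

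\begin{remark}
Assumption~\ref{ass1} usually requires proposals of bounded range. For untruncated Gaussian proposals, as used in \cite{abm}, Theorem~\ref{thm1} applies but Theorem~\ref{thm2} need not.
\end{remark}

\section{Large-Sample Costs and Examples}\label{sec-ex}

We first consider the regime in which the posterior concentrates at rate $T^{-1/2}$.

\begin{corollary}\label{cor}
Let $\Theta\subseteq\mathbb R^d$ and $\gamma\in[0,2]$. Suppose that on $\cA$
\[
\|\theta'-\theta\|\le\frac{c}{\sqrt T},\qquad
\sum_{t=0}^T\ell_t^2\le BT\|\theta'-\theta\|^2,\qquad
\sum_{t=1}^T\delta_t\le BT\|\theta'-\theta\|^\gamma .
\]
Then $\CT(f,K)\le C\,T^{2-\gamma/2}\AV(f,P)$ for all $f\in L^2(\pi)$, where $C$ depends only on $B$ and $c$.
\end{corollary}

\begin{proof}
We have $\sum_t\ell_t^2\le Bc^2$. Hence $M\le e^{Bc^2/8}$ by Proposition~\ref{prop-cost}, and $S\le2+5e^{c\sqrt B/2}Bc^\gamma T^{1-\gamma/2}$. Apply Theorem~\ref{thm1}.
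\end{proof}

When the $v_t$ are uniformly bounded, Lemma~\ref{lem-delta} gives the exponent $\gamma$ in three standard situations. The algorithm does not need to know which one applies.
\begin{itemize}
\item Any coupling gives $\gamma=0$, and so the order $T^2$.
\item Take common random numbers $U_t\sim m_t$ and indicator weights $w_t(\theta,u)=\mathbf 1\{u\in A_t(\theta)\}$. Suppose that the $p_t$ are uniformly bounded below and that $m_t(A_t(\theta)\triangle A_t(\theta'))=O(\|\theta-\theta'\|)$ uniformly in $t$. Both expectations in Lemma~\ref{lem-delta} are then at most a constant times $\E|W_t-W_t'|=O(\|\theta-\theta'\|)$. This gives $\gamma=1$ and the order $T^{3/2}$.
\item Take common random numbers for which $W_t(\theta)$ and $\sqrt{W_t(\theta)}$ are Lipschitz in $\theta$ as elements of $L^2$, uniformly in $t$. This gives $\gamma=2$ and the order $T$.
\end{itemize}
Suppose further that $V/T$ is bounded below and that the exact-likelihood chain is efficient, in the sense that $\AV(f,P)=O(\pi(|\tilde f|)^2)$. Proposition~\ref{prop-pm} and Corollary~\ref{cor} then give
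\[
\CT(f,K)\big/\inf_N\CT(f,P_N)=O(T^{-\gamma/2}).
\]

An unbounded gain is also possible with independent couplings, when the noise varies with $\theta$. Let $T\ge4$, $\Theta=\{1,2,3\}$ and $p_t\equiv1$. Let the prior and the proposal both equal $(\frac12,\frac12-\frac1T,\frac1T)$. The weights equal $1$ at $\theta=1,2$ and are uniform on $\{0,2\}$ at $\theta=3$. Take $f=(1,-1,-1)$. Here $M=1$, $S(1,2)=2$ and $S(1,3)\le2+15T$, so that
\[
\pi(fg)=\Big(\frac12-\frac1T\Big)(g_1-g_2)+\frac{g_1-g_3}T,\qquad
\cE_{P^S}(g)\ge\frac{(g_1-g_2)^2}{16}+\frac{(g_1-g_3)^2}{2T(2+15T)} .
\]
The variational formula \eqref{var} below gives $\AV(f,P^S)=O(1)$, and so $\CT(f,K)=O(T)$. In contrast, Proposition~\ref{prop-pm} gives, for every $N$,
\[
\CT(f,P_N)\ge NT\max\{1,T^{-2}2^{T/N}\}\ge\frac{T^2}{3\log_2T}.
\]

Finally, we give a lower bound that covers all algorithms, including those that adapt $N$. It is stated for common random numbers. This includes independent weights, since a particle may have two independent components.

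\begin{proposition}[Lower Bound for All Algorithms]\label{prop-info}
Let $\Theta=\{\theta,\theta'\}$ with a uniform prior. Suppose that $m_{t,\theta}=m_{t,\theta'}=m_t$, that $p_t=p_t'=1$, that all weights lie in $[1/B,B]$, and that $\E(W_t'-W_t)^2=\eta^2>0$ for every $t$. Let $n\ge\max\{T^2\eta^2,2B^2/\eta^2\}$. There is a second model, with the same weight functions and with particle laws $\check m_t$ satisfying $\frac12\le\dd\check m_t/\dd m_t\le\frac32$, for which the following holds. Any algorithm that learns about the particle laws only through at most $n$ draws, with $t$ chosen adaptively, estimates $\pi(\theta')$ with mean squared error at least $T^2\eta^2/(2592\,n)$ in one of the two models.

In both models, the MPM algorithm with common random numbers that always proposes the other point has $\CT(\mathbf 1_{\{\theta'\}},K)\le C_B(T+T^2\eta^2)$, where $C_B$ depends only on $B$.
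\end{proposition}

In this setting the stationary computing time of the MPM algorithm has the order of the lower bound whenever $T\eta^2\ge1$. The values $\eta^2\asymp1$, $T^{-1/2}$ and $T^{-1}$ give the three orders found above.

\section{Conclusion}

For product likelihoods, the choice of $N$ can be avoided altogether. A single exact kernel has a variance bound that is additive in the noise of the factors and local in $\theta$. Under Assumptions~\ref{ass1} and~\ref{ass2}, it is within a factor $C(1+M)$ of every PM algorithm with the same proposal.

The results have limits. They use the independence of the factor estimators, so they do not cover a particle filter run along one time series, although each factor may itself be estimated by a particle filter. The efficiency bounds concern the stationary chain. The proposal must still be chosen, and $M$ can be large if long moves are proposed in a misspecified model. We have not optimized the constants or run numerical experiments. An analogue of Theorem~\ref{thm2} for state-space models remains open.

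\appendix
\section{Theoretical Background}\label{appA}

Let $Q$ be reversible, and let $e$ be the spectral measure of $\tilde f$. We use the standard formulas
\begin{equation}\label{var}
\AV(f,Q)=\int_{[-1,1]}\frac{2\,e(\dd x)}{1-x}=2\sup_G\big\{2\langle\tilde f,G\rangle-\cE_Q(G)\big\};
\end{equation}
see \cite{kv} and \cite[Section 2.2]{sherlock}. The supremum may be restricted to bounded $G$. The bound $n\Var\hat\pi_n(f)\le\AV(f,Q)$ follows from $1+2\sum_{k=1}^{n-1}(1-k/n)x^k\le2/(1-x)$. If $Q$ is ergodic and $\AV(f,Q)<\infty$, then $\sqrt n\{\hat\pi_n(f)-\pi(f)\}$ is asymptotically normal under stationarity \cite{kv}.

Let $Q$ be one of $P$, $P^S$ and $P_N$. Since $\langle\tilde f,G\rangle_{\bar\pi}=\pi(\tilde f\bar G)$, rescaling $G$ in \eqref{var} gives
\begin{equation}\label{compare}
\cE_K(G)\ge\cE_Q(\bar G)/c\ \text{ for all bounded }G\quad\Longrightarrow\quad\AV(f,K)\le c\AV(f,Q).
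\end{equation}
For a function $g$ of $\theta$ alone,
\begin{equation}\label{forms}
\cE_Q(g)=\frac1{2Z}\iint_{\cA}\Phi_Q(\theta,\theta')\{g(\theta')-g(\theta)\}^2\,\dd\theta\,\dd\theta',
\end{equation}
where
\[
\Phi_P=D_\wedge,\qquad\Phi_{P^S}=D_\wedge/S,\qquad
\Phi_{P_N}=\E\big[D(0)\widehat W_{N,\theta}\wedge D(1)\widehat W_{N,\theta'}\big],
\]
and the two estimators are independent. Jensen's inequality gives $\Phi_{P_N}\le D_\wedge$. Hence $\AV(f,P)\le\AV(f,P_N)$, as is known from \cite{av}.

\section{Proofs of the main results}\label{appB}

\subsection{Lower Bound for the Pseudo-Marginal Algorithm}

\begin{proof}[Proof of Proposition~\ref{prop-pm}]
Let $\beta(\theta)^2=\E[\widehat W_{N,\theta}^2]=\prod_t(1+v_t/N)$, and take
\[
G_n(\theta,w)=\operatorname{sign}(\tilde f(\theta))\,\{(w/\beta(\theta))\wedge n\}.
\]
By monotone convergence, $\langle\tilde f,G_n\rangle\to\pi(|\tilde f|\beta)$. The acceptance probability $\alpha(\theta,w)$ of $P_N$ satisfies $\pi(\theta)\,w\,\alpha(\theta,w)\le\int\pi(\theta')q(\theta|\theta')\dd\theta'$. Also $\int G_n(\theta,w)^2\mathcal Q_{N,\theta}(\dd w)\le1$. By reversibility,
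\[
\cE_{P_N}(G_n)\le2\iint G_n^2\,\alpha\,\pi(\theta)\,w\,\mathcal Q_{N,\theta}(\dd w)\,\dd\theta\le2 .
\]
Optimizing over multiples of $G_n$ in \eqref{var} gives $\AV(f,P_N)\ge\langle\tilde f,G_n\rangle^2$. Let $n\to\infty$, and use $\beta^2\ge V/N$ for the second inequality.
\end{proof}

\subsection{Exactness and Cost}

Fix $(\theta,\theta')\in\cA$. Put $\bar F(z)=\int F(\lambda,z)\Lambda(\dd\lambda)$ and work on the set $\{\bar F>0\}$. This set equals $\{F(\lambda,\cdot)>0\}$ for each $\lambda\in(0,1)$, and functions are extended by zero outside it. Define
\[
\mu=\bar F\,\Gamma,\qquad\mu_\lambda=F(\lambda,\cdot)\,\Gamma,\qquad\nu_\lambda=\mu_\lambda/D(\lambda),\qquad k_i=F(i,\cdot)/\bar F\quad(i=0,1),
\]
and $k=k_0+k_1$. Let $R_\lambda=\bigotimes_tR_{t,\lambda}$ be the kernel of step 4. It is a product of independence samplers and is $\nu_\lambda$-reversible. One pass through steps 2--4 that does not end the iteration has the sub-Markov kernel
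\[
J\varphi(z)=\frac1{\bar F(z)}\int_0^1F(\lambda,z)\,R_\lambda\varphi(z)\,\rho(\lambda)\,\dd\lambda .
\]
This kernel is self-adjoint in $L^2(\mu)$, and $J1=1-k$.

We use two further facts. First, if $(\theta,u)\sim\bar\pi$, then on $\cA$ the law of $(\theta,\theta',z)$ after step 1 is $Z^{-1}\mu_0(\dd z)\,\dd\theta\,\dd\theta'$. Second, steps 2--4 are unchanged when $(\theta,u)$ and $(\theta',u')$ are exchanged and $\lambda$ is replaced by $1-\lambda$. We call this the swap symmetry. It exchanges $\mu_0$ and $\mu_1$.

\begin{proof}[Proof of Proposition~\ref{prop-exact}]
The probability $\chi=\lim_nJ^n1$ of never terminating satisfies $J\chi=\chi$. Hence $\mu(k\chi)=\mu(\chi)-\mu(J\chi)=0$. So $\chi=0$ almost everywhere for $\mu_0=k_0\mu$, which proves termination.

For bounded $G$, write $G_0(z)=G(\theta,u)$, $G_1(z)=G(\theta',u')$ and $b_G=k_0G_0+k_1G_1$. When step 2 is entered at $z$, the expected value of $G$ at the returned state is $\varphi_G=\sum_{n\ge0}J^nb_G$. This function is bounded and satisfies
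\begin{equation}\label{harm}
\varphi_G=b_G+J\varphi_G .
\end{equation}
For bounded $G$ and $G^*$, the two facts above give
\begin{align}
\langle G^*,(I-K)G\rangle_{\bar\pi}
&=\frac1Z\iint_{\cA}\mu_0\big(G_0^*(G_0-\varphi_G)\big)\,\dd\theta\,\dd\theta'\notag\\
&=\frac1{2Z}\iint_{\cA}\sum_{i=0}^1\mu_i\big(G_i^*(G_i-\varphi_G)\big)\,\dd\theta\,\dd\theta' .\label{bilinear}
\end{align}
The quantity $\sum_i\mu_i(G_i^*\varphi_G)=\sum_n\mu(b_{G^*}J^nb_G)$ is symmetric in $G$ and $G^*$. Therefore $K$ is reversible.

Next write $\varphi=\varphi_G$. Multiplying \eqref{harm} by $\varphi$ and integrating against $\mu$ gives
\[
\sum_i\mu_i\big(\varphi(\varphi-G_i)\big)+\int_0^1\cE_{R_\lambda}(\varphi)D(\lambda)\rho(\lambda)\,\dd\lambda=0 .
\]
Add this to the integrand of \eqref{bilinear} with $G^*=G$. We obtain $\cE_K(G)=(2Z)^{-1}\iint_{\cA}\mathcal I\,\dd\theta\,\dd\theta'$, where
\begin{equation}\label{energy}
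\mathcal I=\sum_{i=0}^1D(i)\,\nu_i\big((G_i-\varphi)^2\big)+\int_0^1\cE_{R_\lambda}(\varphi)D(\lambda)\rho(\lambda)\,\dd\lambda .
\end{equation}

For ergodicity, let $G$ be bounded with $\cE_K(G)=0$. For almost every pair in $\cA$ we have $\mathcal I=0$, so $\cE_{R_\lambda}(\varphi)=0$ for some $\lambda\in(0,1)$. On the event that all $T$ replacements are accepted, $R_\lambda(z,\cdot)$ has a positive density with respect to $\nu_\lambda$. Thus $\varphi$ is $\nu_\lambda$-almost surely constant. Since $\nu_0,\nu_1\ll\nu_\lambda$, each $G_i$ equals this constant $\nu_i$-almost surely. By the assumption on acceptance, $G=\bar G$ almost everywhere, and also $\cE_P(\bar G)=0$. Irreducibility of $P$ makes $G$ constant, so $K$ is ergodic.

The chain stays at its current state with positive probability, because the first draw of $\lambda$ can be $0$. Hence $-1$ is not an eigenvalue of $K$, and the spectral theorem gives $K^nG\to\bar\pi(G)$ in $L^2(\bar\pi)$. By density, the same holds in $L^1(\bar\pi)$. Applied to the initial density, this is convergence in total variation. The law of large numbers is Birkhoff's theorem.
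\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-cost}]
Starting from $z$, the mean number of executions of step 2 is $\sum_nJ^n1(z)$. Since $\sum_nJ^nk\le1$,
\[
(\mu_0+\mu_1)\Big(\sum_nJ^n1\Big)=\mu\Big(\sum_nJ^nk\Big)\le\mu(1)=D(0)+D(1)+\int_0^1D\rho\,\dd\lambda .
\]
Step 4 is executed once less than step 2. Subtract $D(0)+D(1)$, integrate over $\cA$ and use the swap symmetry. This shows that the stationary mean number of executions of step 4 is at most $M/2$. Each costs $2T$. Step 1 costs at most $T$, because the current weights are stored. The mean cost is therefore at most $(1+M)T$.

(i) The prior predictive density of the data is $Z$. Each $(1-\lambda)p_t+\lambda p_t'$ is a conditional density for $y_t$, so the product of these terms integrates to one over the data. By Tonelli's theorem,
\[
\E[M]\le c\int_0^1\iint\big\{(1-\lambda)p(\theta)q_0(\theta'|\theta)+\lambda p(\theta')q_0(\theta|\theta')\big\}\,\dd\theta\,\dd\theta'\rho(\lambda)\,\dd\lambda=c .
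\]

(ii) Hoeffding's lemma \cite{hoeffding} states that $1-\lambda+\lambda e^\ell\le\exp(\lambda\ell+\ell^2/8)$. Applying it to every factor of \eqref{D} gives
\[
D(\lambda)\le D(0)^{1-\lambda}D(1)^\lambda e^{\sum_t\ell_t^2/8}\le\{(1-\lambda)D(0)+\lambda D(1)\}\,e^{\sum_t\ell_t^2/8}.
\]
Now integrate, using the swap symmetry and $D(0)=Z\pi(\theta)q(\theta'|\theta)$.
\end{proof}

\subsection{Resistance of an Excursion}

\begin{proof}[Proof of Lemma~\ref{lem-res}]
It is enough to prove $\{\bar G(\theta')-\bar G(\theta)\}^2\le\cR\,\mathcal I$ for each pair with $\cR<\infty$. We have $\nu_\lambda=\bigotimes_t\nu_{t,\lambda}$, where $\nu_{t,\lambda}$ has density $\Omega_t=(1-s_t)W_t+s_tW_t'$ with respect to $\Gamma_t$.

\emph{One factor.} Let $\psi$ be a bounded function of $z_t$. Expectations here are under $\Gamma_t\otimes\Gamma_t$, and a tilde denotes evaluation at the second copy. Then
\[
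\cE_{R_{t,\lambda}}(\psi)=\tfrac12\E\big[(\psi-\tilde\psi)^2(\Omega_t\wedge\widetilde\Omega_t)\big].
\]
The weights have mean one and $X_t$ is antisymmetric in the two copies, so
\[
\E[\psi(W_t'-W_t)]=\E[\psi X_t]=\tfrac12\E[(\psi-\tilde\psi)X_t].
\]
For $\lambda\in(0,1)$, $X_t$ vanishes where $\Omega_t\wedge\widetilde\Omega_t=0$. The Cauchy-Schwarz inequality and the bound $1/(x\wedge y)\le1/x+1/y$ give
\begin{equation}\label{one}
\E[\psi(W_t'-W_t)]^2\le\cE_{R_{t,\lambda}}(\psi)\cdot\tfrac12\E\Big[\frac{X_t^2}{\Omega_t\wedge\widetilde\Omega_t}\Big]\le\cE_{R_{t,\lambda}}(\psi)\,H_t(s_t).
\end{equation}

\emph{All factors.} Let $\varphi_t(z_t)=\E_{\nu_\lambda}[\varphi|z_t]-\nu_\lambda(\varphi)$, and write $\varphi=\nu_\lambda(\varphi)+\sum_t\varphi_t+\varphi^\perp$. The remainder $\varphi^\perp$ is orthogonal to every function of a single coordinate. The spaces of centred functions of $z_t$ are mutually orthogonal, and $R_\lambda$ acts on the $t$-th one as $R_{t,\lambda}$. Since $R_\lambda$ is self-adjoint, all cross terms vanish, and
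\begin{equation}\label{tensor}
\cE_{R_\lambda}(\varphi)=\sum_t\cE_{R_{t,\lambda}}(\varphi_t)+\cE_{R_\lambda}(\varphi^\perp)\ge\sum_t\cE_{R_{t,\lambda}}(\varphi_t).
\end{equation}
The function $\varphi$ does not depend on $\lambda$, and $\nu_\lambda(\varphi)$ is affine in each $s_t$. It is therefore smooth on $[0,1]$, with derivative $\sum_t\dot s_t\,\E[\varphi_t(W_t'-W_t)]$. By \eqref{one}, \eqref{tensor} and the Cauchy-Schwarz inequality in $t$,
\begin{equation}\label{speed}
\Big(\frac{\dd}{\dd\lambda}\nu_\lambda(\varphi)\Big)^2\le\cE_{R_\lambda}(\varphi)\sum_t\dot s_t^2H_t(s_t).
\end{equation}

\emph{The whole excursion.} By \eqref{pibar}, $\bar G(\theta)=\nu_0(G_0)$ and $\bar G(\theta')=\nu_1(G_1)$. Hence
\[
\bar G(\theta')-\bar G(\theta)=\nu_0(\varphi-G_0)+\int_0^1\frac{\dd}{\dd\lambda}\nu_\lambda(\varphi)\,\dd\lambda+\nu_1(G_1-\varphi).
\]
Bound the two end terms by Jensen's inequality and the integrand by \eqref{speed}. A last application of the Cauchy-Schwarz inequality, with the weights $D(0)$, $D(\lambda)\rho(\lambda)$ and $D(1)$ of \eqref{energy}, bounds the square of the right side by $\cR\,\mathcal I$.
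\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-delta}]
Drop the index $t$ and put $\Delta=W'-W$. Given $(W,W')$, the variable $X$ has mean $\Delta$ and variance at most
\[
(W'\sqrt v+W\sqrt{v'})^2\le(W+W')(W'v+Wv').
\]
Since $(\sqrt W+\sqrt{W'})^2\ge W+W'$, it follows that $\delta\le v+v'+\E(\sqrt W-\sqrt{W'})^2$. The last term is at most $2(v+v')$, because $|\sqrt x-1|\le|x-1|$. This proves the first bound.

For the second, let $A=(W+W')/2$. Then $X=\Delta\tilde A-A\tilde\Delta$, so $X^2\le2\Delta^2\tilde A^2+2A^2\tilde\Delta^2$. Now use $2\E A^2\le2+v+v'$, $\E A=1$, and
\[
\frac{\Delta^2}{(\sqrt W+\sqrt{W'})^2}=(\sqrt W-\sqrt{W'})^2,\qquad\frac{2A^2}{(\sqrt W+\sqrt{W'})^2}\le A .\qedhere
\]
\end{proof}

\subsection{The Variance Bound and the Oracle Inequality}

Differentiation gives
\[
\dot s_t=\frac{p_tp_t'}{\{(1-\lambda)p_t+\lambda p_t'\}^2}=\frac{s_t(1-s_t)}{\lambda(1-\lambda)}\le e^{|\ell_t|}.
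\]
Consequently,
\begin{equation}\label{change}
\frac{\dot s_t^2H_t(s_t)}{\rho(\lambda)}=\varpi\,\dot s_t^{3/2}\sqrt{s_t(1-s_t)}\,H_t(s_t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $x,y\ge0$ not both zero, the substitution $s=(1-\cos\xi)/2$ gives the elementary integral
\[
\int_0^1\frac{\sqrt{s(1-s)}}{(1-s)x+sy}\,\dd s=\frac{\varpi}{2(\sqrt x+\sqrt y)^2}.
\]
In \eqref{change}, bound $\dot s_t^{1/2}$ by $e^{|\ell_t|/2}$ and change variables from $\lambda$ to $s_t$. This yields
\[
\int_0^1\frac{\dot s_t^2H_t(s_t)}{\rho(\lambda)}\,\dd\lambda\le\varpi e^{|\ell_t|/2}\int_0^1\sqrt{s(1-s)}\,H_t(s)\,\dd s=\frac{\varpi^2}2e^{|\ell_t|/2}\delta_t .
\]
Since $\varpi^2/2<5$, inequality \eqref{nobarrier} gives $\cR\le S/D_\wedge$. By Lemma~\ref{lem-res} and \eqref{forms}, $\cE_K(G)\ge\cE_{P^S}(\bar G)$. The two inequalities of the theorem follow from \eqref{compare} and Proposition~\ref{prop-cost}. The bound involving $\bar S$ follows from \eqref{var} and \eqref{forms}. The central limit theorem is the one quoted in Appendix~\ref{appA}.
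\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(a) By Lemma~\ref{lem-delta}, $S\le2+15e^{L/2}(V+V')\le(2+30e^{L/2}\sigma^2)N$. Apply Theorem~\ref{thm1} and $\AV(f,P)\le\AV(f,P_N)$.

(b) We show that $\cR\,\Phi_{P_N}\le CN$ on $\cA$ for every $N$. Lemma~\ref{lem-res} and \eqref{compare} then give $\AV(f,K)\le CN\AV(f,P_N)$, and Proposition~\ref{prop-cost} completes the proof. Put $\zeta=1\vee|\log r|$.

\emph{Upper bound on $\cR$.} Fix $t$ and drop it from the notation. We have $v^2=\E[W(W-1)]^2\le\E[W(W-1)^2]\le\kappa v$. Thus $v\le\kappa$ and $\E W^{3/2}\le1+\kappa$. Splitting at $W=1/2$ gives $W^{-1/2}\le2+4(W-1)^2W^{-1/2}$, so $\E W^{-1/2}\le b:=2+4\kappa^2$. The same bounds hold for $W'$. For the independent coupling,
\[
\E[X^2|W,W']=W'^2v+W^2v'+(W'-W)^2 .
\]
Using $(W'-W)^2\le2(W-1)^2+2(W'-1)^2$ and independence, we get
\[
\E\big[X^2/\sqrt{WW'}\big]\le(1+\kappa)b(v+v')+2\kappa b(v+v')=(1+3\kappa)b(v+v').
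\]
Since $(1-s)W+sW'\ge2\sqrt{s(1-s)WW'}$ and $\varpi/2<2$, the expression \eqref{change} is at most $C_1(v_t+v_t')$, where $C_1=2e^{3L/2}(1+3\kappa)b$. The first inequality in \eqref{nobarrier} gives $\int_0^1\dd\lambda/D(\lambda)\le1/(D_\wedge\zeta)$. Hence
\begin{equation}\label{Rup}
\cR\le\frac1{D_\wedge}\Big(2+C_1\frac{V+V'}{\zeta}\Big).
\end{equation}

\emph{Upper bound on $\Phi_{P_N}$.} Let $Y$ be the average of $N$ independent copies of $W$. Then $\E(Y-1)^2=v/N$ and $\E(Y-1)^3=\E(W-1)^3/N^2\le\kappa v/N$. By the Cauchy-Schwarz inequality and $(\sqrt Y+1)^2\le4+2(Y-1)$,
\[
\Big(\frac vN\Big)^2\le\E(\sqrt Y-1)^2\;\E\big[(Y-1)^2(\sqrt Y+1)^2\big]\le2(1-\E\sqrt Y)\,(4+2\kappa)\frac vN .
\]
So $\E\sqrt Y\le\exp\{-v/(C_2N)\}$ with $C_2=8+4\kappa$. Put $x=(V+V')/(C_2N)$. Bounding a minimum by a geometric mean and multiplying over the factors, we obtain
\[
\Phi_{P_N}\le\sqrt{D(0)D(1)}\,e^{-x}\le D_\wedge e^{\zeta/2-x}.
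\]
We also have $\Phi_{P_N}\le D_\wedge$. If $x\le\zeta$, the second bound gives $x\Phi_{P_N}\le\zeta D_\wedge$. If $x>\zeta$, the first gives $x\Phi_{P_N}\le xe^{-x/2}D_\wedge\le\zeta D_\wedge$. In both cases $(V+V')\Phi_{P_N}\le C_2N\zeta D_\wedge$. Together with \eqref{Rup}, this yields $\cR\,\Phi_{P_N}\le2+C_1C_2N\le CN$.
\end{proof}

\subsection{Lower Bound for All Algorithms}

\begin{proof}[Proof of Proposition~\ref{prop-info}]
We use Le Cam's two-point method \cite{tsybakov}. Let $\varepsilon=(2n)^{-1/2}$ and
\[
\dd\check m_t=\{1+\varepsilon(w_t'-w_t)/\eta\}\,\dd m_t .
\]
The condition on $n$ gives $\varepsilon B/\eta\le1/2$, so this density lies in $[\frac12,\frac32]$. In the second model, $\check p_t\in[\frac12,\frac32]$ and $\check p_t'-\check p_t=\varepsilon\eta$. The posterior odds of $\theta'$ are therefore at least $1+x$, where $x=2\varepsilon T\eta/3\le1$. The two posterior probabilities of $\theta'$ thus differ by at least $x/\{2(2+x)\}\ge\varepsilon T\eta/9$.

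For one draw, the Kullback-Leibler divergence of $\check m_t$ from $m_t$ is at most the $\chi^2$ divergence, which is $\varepsilon^2$. By the chain rule and Pinsker's inequality, the probability of any event determined by the algorithm differs between the two models by at most $(n\varepsilon^2/2)^{1/2}=1/2$. In one of the models, the error is therefore at least $\varepsilon T\eta/18$ with probability at least $1/4$. This gives the lower bound.

For the upper bound, both models have $\ell_0=0$ and $|\ell_t|\le2\varepsilon\eta$. Hence $\sum_t\ell_t^2\le2$ and $M\le e^{1/4}$. The normalized weights are bounded above and below in terms of $B$, and their difference has $L^2$ norm at most $C_B\eta$. Lemma~\ref{lem-delta} gives $S\le2+C_BT\eta^2$, after enlarging $C_B$. Finally, \eqref{var} gives $\AV(\mathbf 1_{\{\theta'\}},P)\le1$. Apply Theorem~\ref{thm1}.
\end{proof}

\subsection{Sampling the Mixing Weight}\label{app-lambda}

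Put $g(\xi)=F(\sin^2\xi,z)$. Under $\rho$, the angle $\xi$ is uniform on $[0,\varpi/2]$. The function $g$ is unimodal on this interval, because $F$ is log-concave in $\lambda$. It is also a trigonometric polynomial of degree at most $2(T+1)$, so Bernstein's inequality gives $|g'|\le2(T+1)\max g$.

Let $\epsilon=1/\{4(T+1)\}$. Bisection on the sign of $g'$ finds a point $\xi^*$ within $\epsilon$ of a maximizer in $O(\log(T+1))$ steps, and $g(\xi^*)\ge\frac12\max g$. Bound $g$ by $2g(\xi^*)$ where $|\xi-\xi^*|\le\epsilon$. For $j\ge0$, bound it by $g(\xi^*\pm2^j\epsilon)$ where $2^j\epsilon<\pm(\xi-\xi^*)\le2^{j+1}\epsilon$.

By unimodality, the pieces of this envelope with $j\ge1$ have total mass at most $2\int g$. The remaining pieces have mass at most $6\epsilon\max g\le12\int g$. Rejection sampling from the envelope, with the two atoms given their exact masses, therefore succeeds with probability at least $1/14$ per trial. Each evaluation of $g$ or $g'$ takes $O(T)$ operations, which proves Remark~\ref{rem-lambda}.

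\end{document}
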